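# A Short Proof of the Regret Bound for Doubly Robust Off-Policy Learning on Low-Dimensional Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Off-policy learning turns logged decisions into a new decision rule. Chen, Liu, Liao and Zhao (2020) showed that, for covariates on a $d$-dimensional manifold in $\mathbb R^D$, a ReLU policy trained on the doubly robust reward competes with the best $\beta$-Hölder policy at the rate $n^{-\beta/(2\beta+d)}$, up to logarithms and a product of first-stage errors. This paper gives a short proof, which includes the network approximation theorem that they quote. The bias is bounded by approximating a Hölder function with a maximum of polynomials, so no partition of unity or chart selection is needed. The variance is bounded by one application of Hoeffding's inequality on a finite net.

## 1 Introduction

Hospitals and online platforms keep records of individuals, the actions taken on them, and the resulting rewards. Off-policy learning uses such records to choose actions for future individuals. The covariates often have many coordinates but few degrees of freedom, and one would like the sample size to be governed by the latter.

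Chen, Liu, Liao and Zhao (2020), henceforth CLLZ, proved a guarantee of this kind for neural policies (their Theorem 1). Both halves of their argument are long. The bias bound quotes a theorem of Chen et al. (2022), whose proof uses a partition of unity, a subnetwork that detects charts, Taylor subnetworks, and a subnetwork that multiplies their outputs. The variance bound introduces an oracle reward and splits the error into $2|\mathcal A|+1$ empirical processes and a remainder, where $|\mathcal A|$ is the number of actions. These processes are bounded by McDiarmid's inequality, symmetrization and chaining.

This paper makes three simplifications. **1)** We approximate a Hölder function by a maximum of penalized Taylor polynomials in one fixed set of linear features. The maximum selects a valid polynomial by itself, so the network never has to locate its input on the manifold. **2)** We subtract from each doubly robust score its conditional bias. One centered process remains, and a union bound controls it. **3)** We deduce Corollary 1 and Theorem 2 of CLLZ without analyzing the propensity estimator. We use no lemma of CLLZ and quote no result about neural networks.

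The remainder printed in Theorem 1 of CLLZ omits a factor $e^{2M}$ that appears in its proof. We prove a slightly stronger bound than their proof gives, and show that the printed coefficient cannot hold in general (see Section 4).

**Related work.** The product form of the doubly robust bias is classical; see Dudík et al. (2011). The decomposition in CLLZ is of the type used by Athey and Wager (2021) and Zhou et al. (2023). The closest precedent for our variance argument is Foster and Syrgkanis (2023), who treat the first stage as fixed and pay a second-order population error. Their reduction leaves the approximation power and complexity of the policy class to be supplied. We center at the sample points, which gives the empirical remainder of CLLZ directly. Combining a net with Hoeffding's inequality is standard, and our net follows Schmidt-Hieber (2020).

Approximation on low-dimensional sets is studied by Schmidt-Hieber (2019), Nakada and Imaizumi (2020), Cloninger and Klock (2021), Chen et al. (2022), and Nagler and Langer (2026). These works localize through partitions of unity or grid cells. Our maximum is instead a higher-order form of the extension formula of McShane (1934). For Lipschitz functions, that formula was implemented in ReLU networks by Beck et al. (2022). Balázs (2026) used it to obtain intrinsic-dimension rates, and also considers quadratic corrections. We have not seen the version for arbitrary smoothness on a manifold.

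We also borrow linear dimension reduction (as in Shen et al., 2020), the squaring network of Yarotsky (2017), and the sharing of monomials among Taylor polynomials (as in Schmidt-Hieber, 2020). Our use of Carathéodory's theorem is the familiar one from quadrature.

Section 2 collects background and Section 3 describes the estimator. Section 4 states the results, Section 5 proves them, and Section 6 discusses their scope. The lemmas are proved in the appendix.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\sigma(t)=\max\{t,0\}$. For functions, $\|\cdot\|_\infty$ is the supremum over the manifold and over output coordinates. An $h$-net of a set is a subset within distance $h$ of every point. We put $\varepsilon_\beta=n^{-\beta/(2\beta+d)}$ and $N_\beta=n^{d/(2\beta+d)}$, so that $N_\beta=\varepsilon_\beta^{-d/\beta}=n\varepsilon_\beta^2$.

## 2 Preliminaries on Manifolds and Networks

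### 2.1 Manifolds and Hölder Functions

**Assumption 1.** $\mathcal M\subset[-B,B]^D$ is a compact smooth $d$-dimensional submanifold with reach $\tau>0$.

We recall the usual tangent charts. Let the columns of $V_u$ be an orthonormal basis of the tangent space $T_u\mathcal M$, and let $\phi_u(x)=V_u^\top(x-u)$. For $x,x'\in\mathcal M$, Federer (1959, Theorem 4.18) and Boissonnat et al. (2019) give, respectively,
$$\operatorname{dist}(x'-x,T_x\mathcal M)\le\frac{\|x'-x\|^2}{2\tau},\qquad \sin\frac{\angle(T_x\mathcal M,T_{x'}\mathcal M)}2\le\frac{\|x'-x\|}{2\tau}.$$
If $x,x'$ are within $\tau/4$ of $u$, it follows that $\operatorname{dist}(x'-x,T_u\mathcal M)\le\|x'-x\|/2$, and so $\|\phi_u(x')-\phi_u(x)\|\ge\|x'-x\|/2$.

Hence, for $\rho\le\tau/4$, the map $\phi_u$ is a diffeomorphism on $\{x\in\mathcal M:\|x-u\|<\rho\}$. Its image contains $0$ and has no boundary point in the open ball of radius $\rho/2$, so it contains that ball. Comparing volumes shows that $\mathcal M$ has an $h$-net of size at most $C_d\operatorname{area}(\mathcal M)h^{-d}$ for every $h\le r:=\min\{1,\tau/48\}$.

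Fix such an $r$-net $u_1,\dots,u_I$, and write $V_i,\phi_i$ for $V_{u_i},\phi_{u_i}$. The inverse $\psi_i=\phi_i^{-1}$ is smooth on the closed ball $\mathbb B\subset\mathbb R^d$ of radius $5r$. The set $\psi_i(\mathbb B)$ contains all points of $\mathcal M$ within $5r$ of $u_i$.

For $\beta>0$, let $\|\nu\|_{\mathcal H^\beta}$ be the supremum, over the charts of a fixed smooth atlas, of the usual Hölder norm of $\nu$. This norm bounds the derivatives of orders $0,\dots,\lceil\beta\rceil-1$ and the Hölder seminorm of exponent $\beta-\lceil\beta\rceil+1$ of the highest ones. By compactness and the chain rule, there is a constant $\Lambda$ such that, for all $i$ and $\nu$,
$$\|\nu\circ\psi_i\|_{\mathcal H^\beta(\mathbb B)}\le\Lambda\|\nu\|_{\mathcal H^\beta},\qquad \sup_{\mathbb B}\|\partial^{\mathbf s}\psi_i\|\le\Lambda\quad(1\le|\mathbf s|\le\lceil\beta\rceil+d).\tag{2.1}$$

### 2.2 ReLU Networks

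The class $\mathcal F(L,p,K,\kappa,R)$ consists of the functions
$$f(x)=W_L\,\sigma(\cdots\sigma(W_1x+b_1)\cdots)+b_L$$
with hidden widths at most $p$, at most $K$ nonzero parameters, all parameters in $[-\kappa,\kappa]$, and $\|f\|_\infty\le R$.

## 3 Off-Policy Learning in Two Stages

We observe $n\ge3$ independent copies of $(x,a,y)$. Here $x\in\mathcal M$, $a\in\{1,\dots,|\mathcal A|\}$, and $y=Y_a$, where $Y_j$ is the potential reward of action $j$. Let $e_j(x)=\mathbb P(a=j\mid x)$ and $\mu_j(x)=\mathbb E[Y_j\mid x]$.

**Assumption 2.** Given $x$, the potential rewards are independent of $a$. Moreover, $e_j\ge\eta>0$ and $|Y_j|\le M$ for all $j$, where $M\ge\max\{1,-\log\eta\}$.

A policy $\pi$ maps $\mathcal M$ to the probability simplex. Its value is $Q(\pi)=\mathbb E\langle\mu(x),\pi(x)\rangle$, and its regret against $\bar\pi$ is $R(\bar\pi,\pi)=Q(\bar\pi)-Q(\pi)$.

Split the data into $\mathcal S_1,\mathcal S_2$, with sizes $n_1,n_2$ proportional to $n$. Write $\mathbb P_n$ for the average over $\mathcal S_2$, and $\|f\|_n^2=\mathbb P_nf^2$.

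**• Stage 1: Rewards and propensities.** Using $\mathcal S_1$, fit $\hat\mu_j$ by least squares on the samples with $a=j$. Fit $\hat e=\operatorname{Softmax}(\hat g_1,\dots,\hat g_{|\mathcal A|-1},0)$ by logistic regression. Both fits use networks with outputs bounded by $M$, so
$$|\hat\mu_j|\le M,\qquad e^{-2M}/|\mathcal A|\le\hat e_j\le1.\tag{3.1}$$

**• Stage 2: The policy.** Define
$$\hat\Gamma_j=\hat\mu_j(x)+\mathbf 1\{a=j\}\frac{y-\hat\mu_j(x)}{\hat e_j(x)},\qquad \hat Q(\pi)=\mathbb P_n\langle\hat\Gamma,\pi\rangle.$$
The learned policy $\hat\pi_{\rm DR}$ maximizes $\hat Q$ over $\Pi_{\rm NN}=\{\operatorname{Softmax}(f/H):f\in\mathcal F(L,p,K,\kappa,M)\}$, where $f$ has $|\mathcal A|$ outputs. The temperature is $H=1$ except in Theorem 2.

## 4 Main Results

We take $\kappa=\max\{B,M,\sqrt d,\tau^2\}$ and
$$c\log n\le L\le c'\log n,\quad c|\mathcal A|N_\beta\le p\le c'|\mathcal A|N_\beta,\quad c|\mathcal A|(N_\beta+L)\le K\le c'|\mathcal A|N_\beta\log n.\tag{4.1}$$
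Here $c$ is a sufficiently large constant and $c'$ is any constant for which the ranges are nonempty. This covers the architecture of CLLZ, with the meaning of their $O(\cdot)$ made explicit.

Constants may depend on $\log D$ (polynomially), $d,B,M,\tau,\eta$, the Hölder indices, $\operatorname{area}(\mathcal M)$, $n_1/n$ and $\Lambda$. The constant $C$ in the regret bounds also depends on $c'$. Dependence on the charts is implicit in CLLZ and explicit in the theorem they quote. Some such dependence is necessary, since rescaling the atlas changes the Hölder ball.

### 4.1 Regret against the Best Hölder Policy

Let $\pi^*_\beta$ maximize $Q$ over the policies $\operatorname{Softmax}(\nu_1,\dots,\nu_{|\mathcal A|})$ with $\|\nu_j\|_{\mathcal H^\beta}\le M$.

**Theorem 1.** *Suppose Assumptions 1–2 and (4.1) hold. Let $\hat\mu,\hat e$ be any estimates computed from $\mathcal S_1$ that satisfy (3.1). Then, with probability at least $1-1/n$,*
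$$R(\pi^*_\beta,\hat\pi_{\rm DR})\le C|\mathcal A|^2n^{-\frac{\beta}{2\beta+d}}\log^{3/2}n+\hat\eta^{-1}\sum_{j=1}^{|\mathcal A|}\|\hat\mu_j-\mu_j\|_n\|\hat e_j-e_j\|_n,$$
*where $\hat\eta$ is the smallest value of any $\hat e_j$ on $\mathcal S_2$. In particular, $\hat\eta^{-1}\le|\mathcal A|e^{2M}$.*

Theorem 1 of CLLZ has $\log^2n$ and failure probability $C_1|\mathcal A|\varepsilon_\beta$. Its proof ends with the same sum over $j$, multiplied by $\eta^{-1}|\mathcal A|e^{2M}$ (their $\sum_j\omega_j$). Our bound is at least as strong in each respect.

Their printed statement leaves $j$ free and has the coefficient $\eta^{-1}|\mathcal A|$. Theorem 1 gives that form, with a maximum over $j$, whenever $\hat\eta\ge\eta$. Corollary 1 below gives it whenever $\beta\le\alpha$. Appendix D shows that it can fail otherwise, even for exact Stage 1 minimizers.

**Assumption 3.** For all $j$, $\|\mu_j\|_{\mathcal H^\alpha}\le M$. The class used for $\hat\mu_j$ satisfies (4.1) with $(\beta,|\mathcal A|,n)$ replaced by $(\alpha,1,\eta n_1)$, and $\eta n_1\ge3$.

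**Corollary 1.** *Under Assumptions 1–3 and (4.1), with probability at least $1-3/n$,*
$$R(\pi^*_\beta,\hat\pi_{\rm DR})\le C|\mathcal A|^2\varepsilon_{\min\{\alpha,\beta\}}\log^{3/2}n.$$

### 4.2 Regret against the Best Policy Overall

Let $\pi^*(x)$ choose an action that maximizes $\mu_j(x)$.

**Assumption 4.** There are $c_0>0$ and $q\ge1$ such that, for all $t\in(0,1)$, the two largest entries of $\mu(x)$ differ by at most $Mt$ with probability at most $c_0t^q$.

**Theorem 2.** *Suppose Assumptions 1–4 hold and $0<H\le1/2$. Use (4.1) with $\beta=\alpha$, and replace $\kappa$ by $\max\{\kappa,1/H\}$ in the policy class. With probability at least $1-3/n$, for all $t\in(0,1)$,*
$$R(\pi^*,\hat\pi_{\rm DR})\le C|\mathcal A|^2\varepsilon_\alpha\log^{3/2}n\,\log^{1/2}(1/H)+c_0Mt^{q+1}+M|\mathcal A|^2e^{(2\varepsilon_\alpha-Mt)/H}.$$

These two bounds imply Corollary 1 of CLLZ and, for $H\le1/2$, their Theorem 2.

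## 5 Proof of Main Results

### 5.1 Proof of Theorem 1

The derivative of $\pi=\operatorname{Softmax}(u)$ in a direction $w$ has entries $\pi_j(w_j-\langle\pi,w\rangle)$. Therefore
$$\|\operatorname{Softmax}(u)-\operatorname{Softmax}(v)\|_1\le2\|u-v\|_\infty.\tag{5.1}$$
For a policy $\tilde\pi\in\Pi_{\rm NN}$ chosen below, write
$$R(\pi^*_\beta,\hat\pi_{\rm DR})=\underbrace{Q(\pi^*_\beta)-Q(\tilde\pi)}_{\rm(I)}+\underbrace{Q(\tilde\pi)-Q(\hat\pi_{\rm DR})}_{\rm(II)}.$$

**• Bounding (I).** The following lemma is proved in Appendix A.

**Lemma 1.** *Let $\|\nu\|_{\mathcal H^\beta}\le M$ and $0<\varepsilon\le1$. If $L\ge C\log(2/\varepsilon)$, $p\ge C\varepsilon^{-d/\beta}$, $K\ge C(\varepsilon^{-d/\beta}+L)$ and $\kappa\ge M$, then some $f\in\mathcal F(L,p,K,\kappa,M)$ satisfies $\|f-\nu\|_\infty\le\varepsilon$.*

Apply it with $\varepsilon=\varepsilon_\beta$ to each logit of $\pi^*_\beta$, and place the networks in parallel. This defines $\tilde\pi\in\Pi_{\rm NN}$, and (5.1) gives ${\rm(I)}\le2M\varepsilon_\beta$.

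**• Bounding (II).** Condition on $\mathcal S_1$. By Assumption 2,
$$\mathbb E[\hat\Gamma_j\mid x]=\hat\mu_j+\frac{e_j}{\hat e_j}(\mu_j-\hat\mu_j)=\mu_j+b_j,\qquad b_j:=\frac{(\hat\mu_j-\mu_j)(\hat e_j-e_j)}{\hat e_j}.$$
Define $Q^\circ(\pi)=\mathbb P_n\langle\hat\Gamma-b,\pi\rangle$. For fixed $\pi$, this is an average of independent variables with mean $Q(\pi)$. By (3.1), they are bounded in absolute value by $J=5M|\mathcal A|e^{2M}$.

The next lemma is proved in Appendix B by rounding the parameters.

**Lemma 2.** *Let $\kappa\ge\max\{1,B\}$, let $W$ bound $p$, $D$ and the number of outputs, and put $\rho=\kappa(W+1)$. For $0<\zeta\le1$, the class $\mathcal F(L,p,K,\kappa,R)$ has a $\zeta$-net in $\|\cdot\|_\infty$ of size at most $(\rho^{8L}/\zeta)^K$.*

Take $\zeta=1/n$. By (4.1) and $|\mathcal A|\le1/\eta$, the size $\mathcal N$ of the net satisfies $\log\mathcal N\le C|\mathcal A|N_\beta\log^3n$.

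At each point of the net, Hoeffding's inequality gives $\mathbb P(|Q^\circ-Q|>t)\le2e^{-n_2t^2/(2J^2)}$. By (5.1), passing to the nearest point of the net changes each of $Q^\circ$ and $Q$ by at most $2J/n$. So, with probability at least $1-1/n$,
$$\Delta:=\sup_{\Pi_{\rm NN}}|Q^\circ-Q|\le J\sqrt{\frac{2\log(2n\mathcal N)}{n_2}}+\frac{4J}n\le C|\mathcal A|^2\varepsilon_\beta\log^{3/2}n.\tag{5.2}$$
Since $\hat Q(\tilde\pi)\le\hat Q(\hat\pi_{\rm DR})$,
$${\rm(II)}\le2\Delta+Q^\circ(\tilde\pi)-Q^\circ(\hat\pi_{\rm DR})\le2\Delta+\mathbb P_n\langle b,\hat\pi_{\rm DR}-\tilde\pi\rangle\le2\Delta+\sum_j\mathbb P_n|b_j|.\tag{5.3}$$

**• Putting (I) and (II) together.** Cauchy–Schwarz gives $\mathbb P_n|b_j|\le\hat\eta^{-1}\|\hat\mu_j-\mu_j\|_n\|\hat e_j-e_j\|_n$. Adding the two bounds proves the theorem conditionally on $\mathcal S_1$, and hence unconditionally. ∎

### 5.2 Proof of Corollary 1

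Only the reward estimates need to converge. Appendix C proves the following.

**Lemma 3.** *Under Assumptions 1–3, with probability at least $1-2/n$, we have $\mathbb P_n|\hat\mu_j-\mu_j|\le C\varepsilon_\alpha\log^{3/2}n$ for all $j$.*

By (3.1), $|b_j|\le|\mathcal A|e^{2M}|\hat\mu_j-\mu_j|$. On the event of Lemma 3,
$$\sum_j\mathbb P_n|b_j|\le C|\mathcal A|^2\varepsilon_\alpha\log^{3/2}n.\tag{5.4}$$
Insert (5.2) and (5.4) into (5.3), and add the bound on (I). ∎

### 5.3 Proof of Theorem 2

By Lemma 1, choose $\tilde\pi=\operatorname{Softmax}(f/H)\in\Pi_{\rm NN}$ with $\|f-\mu\|_\infty\le\varepsilon_\alpha$. Put $\delta_j=\max_k\mu_k-\mu_j\in[0,2M]$. Then
$$Q(\pi^*)-Q(\tilde\pi)=\mathbb E\sum_j\tilde\pi_j\delta_j,\qquad\tilde\pi_j\le e^{(2\varepsilon_\alpha-\delta_j)/H}.$$
Actions with $\delta_j>Mt$ contribute at most $2M(|\mathcal A|-1)e^{(2\varepsilon_\alpha-Mt)/H}$, and $2(|\mathcal A|-1)\le|\mathcal A|^2$. The other actions contribute at most $Mt$ on the event in Assumption 4, and zero outside it.

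For $Q(\tilde\pi)-Q(\hat\pi_{\rm DR})$, repeat (5.2) with $\zeta=H/n$. This choice and the larger $\kappa$ multiply the bound on $\log\mathcal N$ by at most $C\log(1/H)$. Now apply (5.3) and (5.4). ∎

## 6 Conclusion and Discussion

The regret bound follows from one maximum of polynomials, one conditional expectation and one union bound. The dimension $d$ enters the exponent only through the size $h^{-d}$ of a net of $\mathcal M$.

**• Smaller networks.** Condition (4.1) permits $K=O(|\mathcal A|N_\beta)$, which is smaller than in CLLZ by a factor $\log n$. With this choice, the same proof replaces $\log^{3/2}n$ by $\log n$ in Theorem 1.

**• Scope.** As in CLLZ, the results concern exact optimizers. We do not treat their extension to continuous actions.

## Appendix A. Proof of Lemma 1

Fix $h\le r$ and an $h$-net $\mathcal V$ of $\mathcal M$ with $|\mathcal V|\le Ch^{-d}$.

**Step 1: Taylor's inequality on all of $\mathcal M$.** Let $E$ be the span of the points $u_i$ and their tangent spaces. Its dimension is $k\le I(d+1)\le C$. Let the rows of $\Phi\in\mathbb R^{k\times D}$ be an orthonormal basis of $E$. For $x\in\mathcal M$ and $v\in\mathcal V$, write $w_v=\Phi(x-v)$.

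Given $v$, pick $i$ with $\|v-u_i\|\le r$. Let $P_v(w)$ be the Taylor polynomial of $\nu\circ\psi_i$ at $\phi_i(v)$, of degree $\lceil\beta\rceil-1$, evaluated at the increment $V_i^\top\Phi^\top w$. Its coefficients are bounded by $C$. At $w=w_v$, the increment equals $\phi_i(x)-\phi_i(v)$ and has norm at most $\|w_v\|$.

If $\|x-v\|\le4r$, Taylor's theorem on $\mathbb B$ gives $|\nu(x)-P_v(w_v)|\le C\|w_v\|^\beta$. Otherwise $\|w_v\|\ge2r$, because $x$ and $v$ both lie within $r$ of $E$. The same inequality then holds because $|\nu|\le M$ and $\deg P_v<\beta$. In particular, for every $x\in\mathcal M$,
$$|\nu(x)-P_v(w_v)|\le C(h^\beta+\|w_v\|^\beta)\ \text{ for all }v\in\mathcal V,\qquad\min_v\|w_v\|\le Ch.\tag{A.1}$$

**Step 2: Taking the maximum.** Let $m=2\lceil\beta/2\rceil$. Since $\|w\|^\beta\le h^\beta+h^{\beta-m}\|w\|^m$, there is a constant $\lambda$ such that
$$|\nu(x)-P_v(w_v)|\le\lambda h^\beta+\lambda h^{\beta-m}\|w_v\|^m.$$
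Define
$$G(x)=\max_{v\in\mathcal V}\big\{P_v(w_v)-\lambda h^{\beta-m}\|w_v\|^m\big\}.$$
Every term is at most $\nu(x)+\lambda h^\beta$. A term with $\|w_v\|\le Ch$ is at least $\nu(x)-Ch^\beta$. Hence $\|G-\nu\|_\infty\le Ch^\beta$.

**Step 3: The network.** The rows of $\Phi$ have $\ell_1$ norm at most $\sqrt D$. With $S=2\max\{1,B\}\sqrt D$, the first layer computes $z=\Phi x/S\in[-\frac12,\frac12]^k$. Since $m$ is even, each term of $G$ is a polynomial in $z$ of degree at most $m$, with coefficients bounded by $C(S/h)^m$. All terms share the same $\binom{k+m}{m}\le C$ monomials.

For $|t|\le1$, put $t_0=|t|$ and $t_{i+1}=|t_i-2^{-i-1}|$. Then $0\le t_i\le2^{-i}$, and telescoping gives
$$\sum_{i<\ell}(2^{-i}t_i-4^{-i-1})=t^2-t_\ell^2.$$
So a network of depth $O(\ell)$, with bounded width and parameters, computes $t^2$ to within $4^{-\ell}$. The identity $st=(\frac{s+t}2)^2-(\frac{s-t}2)^2$ gives products on $[-1,1]^2$ with the same error. Multiplying by one coordinate of $z$ at a time keeps all values in $[-1,1]$ and gives each monomial to within $m4^{-\ell}$.

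Take $\ell=\lceil C\log(S/h)\rceil$. One affine layer now produces all terms of $G$ to within $h^\beta$. A binary tree of the gates $\max\{s,t\}=\sigma(s-t)+\sigma(t)-\sigma(-t)$ takes their maximum. The depth is at most $C\log(2/h)$ and the width at most $Ch^{-d}$. Outside the first layer there are at most $C(h^{-d}+\log(2/h))$ nonzero parameters.

To bound the parameters, choose integers $k_l\ge1$ such that those of layer $l$ are at most $2^{k_l}$ in absolute value. Only the layer that forms the polynomials has large parameters, so we may arrange $\sum_lk_l\le C\log(2/h)$. Divide $W_l$ by $2^{k_l}$ and $b_l$ by $2^{k_1+\dots+k_l}$. All parameters now lie in $[-1,1]$, and the output has been divided by $2^{\sum_lk_l}$. Restore it with $\sum_lk_l$ layers of the form $2t=\sigma(t)+\sigma(t)-\sigma(-t)-\sigma(-t)$.

Finally, pad to the required depth with $t=\sigma(t)-\sigma(-t)$, and clip with $\sigma(t+M)-\sigma(t-M)-M$. Clipping does not increase the error. Taking $h$ to be a small constant times $\varepsilon^{1/\beta}$ proves the lemma, provided $\Phi$ has at most $Ch^{-d}$ nonzero entries.

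**Step 4: Very large $D$.** The proviso is automatic if $D\le h^{-d}$. It is also unnecessary if $K$ may contain an additive $CD$, as it does in Chen et al. (2022, Theorem 1). To obtain a dependence on $\log D$ alone, we thin out $\Phi$. This is the only use of the second bound in (2.1).

Let $s=\lceil\beta\rceil$. Partition $\mathcal M$ into at most $Ch^{-d}$ pieces, each the image under some $\psi_i$ of a subset of $\mathbb B$ of diameter at most $h$. On each piece, replace the coordinate function $x_l$ by a Taylor polynomial of degree $s-1$ in that chart. The resulting functions $g_1,\dots,g_D$ lie in one vector space of dimension at most $Ch^{-d}$.

Let $\gamma_l=\sup_{\mathcal M}|x_l-g_l(x)|$. Taylor's theorem and the Sobolev inequality $\sup_{\mathbb B}g^2\le C\sum_{|\mathbf s|\le d}\int_{\mathbb B}(\partial^{\mathbf s}g)^2$ give
$$\sum_l\gamma_l^2\le Ch^{2s}\sum_i\sum_{s\le|\mathbf s|\le s+d}\int_{\mathbb B}\|\partial^{\mathbf s}\psi_i\|^2\le Ch^{2s}.$$

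By Carathéodory's theorem, a sum of vectors in a space of dimension $N$ is a nonnegative combination of at most $N$ of them. For a row $\xi$ of $\Phi$, apply this to the vectors $(\xi_lg_l,\,|\xi_l|\gamma_l,\,|\xi_l|)$, $1\le l\le D$. Call the coefficients $\theta_l$, and put $\xi'_l=\theta_l\xi_l$. Then $\xi'$ has at most $Ch^{-d}$ nonzero entries, $\|\xi'\|_1=\|\xi\|_1\le\sqrt D$, and
$$|\langle\xi-\xi',x\rangle|=\Big|\sum_l(\xi_l-\xi_l')(x_l-g_l(x))\Big|\le2\sum_l|\xi_l|\gamma_l\le Ch^s\qquad(x\in\mathcal M).$$

Replacing every row in this way changes $w_v$ to $w'_v$, with $\|w_v-w_v'\|\le Ch^s\le C\min\{h,h^\beta\}$. Consequently $\|w_v\|^\beta\le C(h^\beta+\|w'_v\|^\beta)$ and $|P_v(w_v)-P_v(w'_v)|\le Ch^s(1+\|w'_v\|^\beta)$. Thus (A.1) holds for the sparse matrix. Steps 2 and 3 used only (A.1) and the $\ell_1$ bound on the rows, so they apply unchanged. ∎

## Appendix B. Proof of Lemma 2

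Pad all layers with zeros to width $W$, and round each parameter to the nearest multiple of $\theta=\zeta/(L\rho^{L+1})$. A rounded network is specified by $K$ pairs of a position and a value. There are at most $LW(W+1)$ positions and $4\kappa/\theta$ values. Since $\rho\ge2$, the number of rounded networks is at most $(4L\rho^2/\theta)^K\le(\rho^{8L}/\zeta)^K$.

Two networks with the same rounding have parameters within $\theta$ of each other. By induction, their outputs at layer $l$ are bounded by $\rho^{l+1}$ on $\mathcal M$. The sup-norm difference $\delta_l$ between these outputs therefore satisfies $\delta_l\le\rho\delta_{l-1}+\theta\rho^{l+1}$, with $\delta_0=0$. Hence $\delta_L\le L\theta\rho^{L+1}=\zeta$. Keep one member of the class for each rounding that occurs. ∎

## Appendix C. Proof of Lemma 3

For $f$ in the Stage 1 class, let $\ell_f=\mathbf 1\{a=j\}[(y-f)^2-(y-\mu_j)^2]$, and let $\bar\ell_f$ be its average over $\mathcal S_1$. Then
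$$\mathbb E\ell_f=\mathbb E[e_j(f-\mu_j)^2],\qquad|\ell_f|\le4M^2,\qquad\mathbb E\ell_f^2\le16M^2\,\mathbb E\ell_f.$$
By Bernstein's inequality, $|\bar\ell_f-\mathbb E\ell_f|\le\frac12\mathbb E\ell_f+Cu/n$ with probability at least $1-2e^{-u}$.

Apply this on a $1/n$-net from Lemma 2, and use that $\ell_f$ is $4M$-Lipschitz in $f$. With probability at least $1-1/n$, for all $f$ and $j$,
$$|\bar\ell_f-\mathbb E\ell_f|\le\tfrac12\mathbb E\ell_f+C\varepsilon_\alpha^2\log^3n.$$
Lemma 1 gives $f_0$ in the class with $\|f_0-\mu_j\|_\infty\le C\varepsilon_\alpha$. Since $\bar\ell_{\hat\mu_j}\le\bar\ell_{f_0}$,
$$\eta\|\hat\mu_j-\mu_j\|_{L^2(\mathbb P)}^2\le3\,\mathbb E\ell_{f_0}+C\varepsilon_\alpha^2\log^3n\le C\varepsilon_\alpha^2\log^3n.$$
Given $\mathcal S_1$, Hoeffding's inequality yields $\mathbb P_n|\hat\mu_j-\mu_j|\le\|\hat\mu_j-\mu_j\|_{L^2(\mathbb P)}+C\sqrt{(\log n)/n}$ for all $j$, with probability at least $1-1/n$. ∎

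## Appendix D. The Printed Coefficient

This example is not used in the proofs. It shows that the coefficient $\eta^{-1}|\mathcal A|$ cannot hold for all covariate distributions and all Stage 1 minimizers. Statements about the data below hold with probability tending to one.

**The model.** Take the unit sphere with $d=\beta=10$, and let $\alpha=1$ and $M=10$. There are two actions, with $e_1=e_2=\eta=\frac12$, $Y_1=0$ and $Y_2=1$. Put $\omega=n^{-1/4}$. The covariate has mass $1-\omega$ at the point $o$ with first coordinate $-1$. The remaining mass is uniform on a set $X$ of $n^2$ points with first coordinates $l/n^2$, $1\le l\le n^2$.

**Stage 1.** The sample $\mathcal S_1$ visits at most $2n^{3/4}$ points of $X$. The unvisited part $X'$ has mass $(1-o(1))\omega$. Set $\hat\mu_2=1$. At $o$ and the visited points, set $\hat\mu_1=0$ and let $\hat g$ minimize the logistic loss pointwise over $[-M,M]$. On $X'$, set $\hat\mu_1=-1/100$ and $\hat g=-M$.

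These values are interpolated by piecewise linear functions of $x_1$ with $O(n^{3/4})$ knots and slopes $O(n^2)$. One hidden layer computes such a function divided by $\lceil n^{3/4}\rceil^4$, with parameters in $[-1,1]$. Four more layers, each summing $\lceil n^{3/4}\rceil$ copies, restore its scale. The Stage 1 classes allow width and sparsity of order $n^{5/6}$, so they contain these functions for large $n$. By construction, the functions are global minimizers.

**The regret.** We have $b_2=0$ and $b_1=b_*\mathbf 1_{X'}$ on the support, where $b_*=(e^{10}-1)/200>2$. Applying the argument for (5.2) to $\hat\Gamma$ itself gives, uniformly on $\Pi_{\rm NN}$,
$$\hat Q(\pi)=1-(1-\omega)\pi_1(o)+(b_*-1)\,\mathbb E[\pi_1\mathbf 1_{X'}]+o(\omega),$$
since $n^{-1/3}\log^{3/2}n=o(\omega)$.

Let $w=1/(1+e^{20})$. Every network or Hölder policy has $w\le\pi_1\le1-w$, and some network policy has $\pi_1(o)=w$ and $\pi_1=1-w$ on $X$. The maximizer of $\hat Q$ therefore satisfies $\mathbb E[\pi_1\mathbf 1_{X'}]\ge(1-w-o(1))\omega$. Constant logits give $Q(\pi^*_\beta)=1-w$, so
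$$R(\pi^*_\beta,\hat\pi_{\rm DR})\ge(1-2w-o(1))\,\omega.$$

On the other hand, $\|\hat\mu_1-\mu_1\|_n\|\hat e_1-e_1\|_n\le(1+o(1))\omega/200$, because $\hat e_1(o)-\frac12=O_{\mathbb P}(n^{-1/2})$. The product for $j=2$ is zero. The printed bound is thus at most $O(n^{-1/3}\log^2n)+(1+o(1))\omega/50$, which is smaller than the regret for large $n$.
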